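\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sw}{\mathsf{S}}
\newcommand{\Ph}{\mathsf{P}}

\begin{document}

\title{Polylogarithmic Optimization via Scaled Gradient-Momentum Flows on Predetermined Time Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the explicit Euler discretization of the scaled gradient--momentum flow of Zhou, Li and Nagahara. For the scaling exponent $\alpha=-1$ and each fixed dimension $n$, we construct a random time grid that is drawn before the objective is known. On this grid, every damped scheme of the family, as well as normalized gradient descent, reaches gradient norm $\varepsilon$ in $\operatorname{polylog}(1/\varepsilon)$ steps on every smooth quasiconvex function with a minimizer. No growth condition, function value or step adaptation is used. For a larger nonconvex class that allows curved valleys, gradient dominance of any order gives convergence on a grid of finite total duration, with all iterates converging at a rate $\exp(-k^{c_n})$ whose exponent depends only on $n$. Polynomial lower bounds show that this behavior is impossible for proportional--integral (PI)-type flows and for scaled gradient descent with $-1<\alpha\le0$.
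\end{abstract}

\section{Introduction}
\label{sec:introduction}

Multiplying an optimization flow by a state-dependent scalar can turn asymptotic convergence into finite-time stability in the sense of \cite{bhat}. This was shown for normalized and rescaled gradient flows in \cite{cortes,romero}. Zhou, Li and Nagahara \cite{zhou} extended it to Heavy-Ball-type and PI-type dynamics, using the factor $\|z\|^\alpha$ with $-1\le\alpha<0$, where $z$ collects the gradient and the momentum. Their theorem covers gradient-dominance orders $p\le4$, and they leave discretization as an open problem. Other finite-time inertial dynamics are designed in \cite{shi}.

Discretization decides whether such a scaling has any computational value. In continuous time, a positive scalar factor only reparametrizes the trajectories. An explicit scheme with a constant step chatters near the equilibrium. The consistent discretizations of \cite{polyakov} preserve finite-time stability, but they are implicit. Rescaled gradient descent can converge linearly on flat objectives, but under a strong smoothness condition matched to the growth order \cite{wilson}.

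For general objectives, the known guarantees with predetermined steps are polynomial. Normalized gradient descent reaches an objective gap $\varepsilon$ in $O(1/\varepsilon)$ steps on smooth strictly quasiconvex functions \cite{hazan}. Geometrically decreasing steps give a linear rate when the sublevel sets are uniformly well conditioned \cite{goffin}, which already fails for $\theta_1^2+\theta_2^4$. Without normalization, the silver schedule \cite{silver} improves the polynomial exponent, and its rate is optimal in unrestricted dimension \cite{jeong}.

Polylogarithmic bounds at degenerate minimizers were obtained by adaptive steps in \cite{ddj,dd}. These results are local and use Polyak steps, which require function values and an estimate of the optimal value. They assume quartic growth, or growth of a single order along one ravine.

In this paper, we show that the Euler scheme of \cite{zhou}, left unchanged, has polylogarithmic complexity in fixed dimension on a suitable predetermined grid. The contributions are as follows.

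First, for $\alpha=-1$ we give a random grid, whose law depends only on $n$, such that almost surely
\[
\min_{i\le k}\|z_i\|\le\exp(-k^{c_n})\quad\text{for all large }k .
\]
This holds for every smooth quasiconvex objective with a minimizer, every initial state and every damped choice of the momentum parameters (Theorem~\ref{thm:main}). To our knowledge, no superpolynomial rate with predetermined steps was known even for normalized gradient descent on smooth convex functions in the plane. Second, we obtain a discrete counterpart of finite-time convergence for every gradient-dominance order, on a nonconvex class that contains the Rosenbrock function (Theorem~\ref{thm:finite} and Section~\ref{sec:illustration}). Third, we prove lower bounds showing that neither the damping nor the full normalization can be dropped (Propositions~\ref{prop:PI} and~\ref{prop:alpha}).

The constant $c_n$ is exponentially small in $n$, and cutting-plane methods use far fewer gradients in fixed dimension \cite{ny}. Our results concern what can be achieved by a recursion that stores only its current state and makes no decisions.

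Several ingredients have precedents. Recursive alternation of long and short steps appears in \cite{gear} for separated spectra and in \cite{kelner} for sums of non-interacting strongly convex functions. Random steps are used for acceleration in \cite{random}. We also rely on the length bound for self-contracted curves \cite{manselli,dddl}. The new ingredient is an induction on the dimension of a subspace that nearly contains the observed gradient directions. It needs no information on the location, number or scales of the ravines.

Section~\ref{sec:preliminaries} collects the required notions. Section~\ref{sec:main} presents the grid, its analysis and the lower bounds. Section~\ref{sec:illustration} treats a family of nonconvex examples.

\section{Preliminaries}
\label{sec:preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\dist(x,W)$ for the distance from $x$ to a linear subspace $W$. A minimizer of $f$ is denoted by $\theta^\star$, and $f^\star=f(\theta^\star)$.

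\begin{definition}[\cite{wilson,zhou}]
A $C^1$ function $f$ is \emph{gradient dominated of order $p>1$} near $\theta^\star$ if, for some $\mu>0$ and all $\theta$ near $\theta^\star$,
\[
\tfrac{p-1}{p}\|\nabla f(\theta)\|^{\frac p{p-1}}\ge\mu^{\frac1{p-1}}\bigl(f(\theta)-f^\star\bigr).
\]
\end{definition}

The next condition allows the sublevel sets to bend inward with bounded curvature. It is a form of uniform prox-regularity of these sets.

\begin{definition}
Let $\rho\ge0$. A $C^1$ function $f:\R^n\to\R$ is \emph{$\rho$-quasiconvex} if $f(u)\le f(\theta)$ implies
\begin{equation}\label{eq:qc}
\langle\nabla f(\theta),u-\theta\rangle\le\rho\,\|\nabla f(\theta)\|\,\|u-\theta\|^2 .
\end{equation}
\end{definition}

\begin{itemize}
\item Every $C^1$ quasiconvex function, and hence every $C^1$ convex function, satisfies \eqref{eq:qc} with $\rho=0$.
\item Let $f=\psi\circ\Phi$, where $\psi$ is $C^1$ and quasiconvex, the Jacobian $\Phi'$ is $L_\Phi$-Lipschitz, and $\|\Phi'(\theta)^\top w\|\ge m_\Phi\|w\|$ with $m_\Phi>0$. Expanding $\Phi(u)$ to first order in the inequality $\langle\nabla\psi(\Phi(\theta)),\Phi(u)-\Phi(\theta)\rangle\le0$ gives \eqref{eq:qc} with $\rho=L_\Phi/(2m_\Phi)$.
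\end{itemize}

We use the following rectifiability theorem, stated here for piecewise constant curves.

\begin{theorem}[\cite{dddl}]\label{thm:sc}
For each $n$ there is an integer $\Gamma\ge1$ with the following property. If $x_1,\dots,x_m\in\R^n$ satisfy $\|x_j-x_k\|\le\|x_i-x_k\|$ whenever $i\le j\le k$, then
\[
\textstyle\sum_{i<m}\|x_{i+1}-x_i\|\le\Gamma\max_{i,j}\|x_i-x_j\|.
\]
\end{theorem}

\section{Main results}
\label{sec:main}

We consider the problem $\min_{\theta\in\R^n}f(\theta)$ under the following standing assumption.

\begin{assumption}\label{ass}
The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient, attains its minimum, and is $\rho$-quasiconvex.
\end{assumption}

\subsection{Discretized flow and time grid}

Put $g_k=\nabla f(\theta_k)$ and $z_k=[g_k^\top,v_k^\top]^\top$. With steps $\eta_k>0$, the Euler scheme for the flow of \cite{zhou} is
\begin{equation}\label{eq:scheme}
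\begin{aligned}
\theta_{k+1}&=\theta_k+\eta_k\|z_k\|^\alpha\bigl(-(1-\beta)g_k+\beta v_k\bigr),\\
v_{k+1}&=v_k-\eta_k\kappa\|z_k\|^\alpha\bigl(\gamma g_k+(1-\gamma)v_k\bigr),
\end{aligned}
\end{equation}
where $\beta,\gamma\in(0,1]$ and $\kappa>0$. A state with $z_k=0$ is left unchanged. The choice $\beta=1$ is of Heavy-Ball type, and $\gamma=1$ is of PI type. We also allow $\beta=0$, with the convention that $v_k\equiv0$ and the second equation is deleted. This case is scaled gradient descent.

Until Section~\ref{sec:lower}, we take
\[
\alpha=-1,\qquad\gamma<1,
\]
so that the scheme is normalized and damped.

Fix an integer $N\ge4$. For $j=-1,0,\dots,n$, set
\[
B_j=N^{6(n+1-j)},\qquad T_j=N^{6(n+2)8^{j+1}} .
\]
Then $N^6\le B_j\le T_j$, $T_{-1}\ge N^{18}$ and $T_j=T_{j-1}^8$. We also write
\[
e_n=6(n+2)8^{n+1},\qquad c_n=1/(e_n+1),
\]
so that $T_n=N^{e_n}$.

\begin{definition}[Time grid]\label{def:grid}
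For $r>0$, the \emph{sweep} $\Sw_j(r)$ and the \emph{phase} $\Ph_j(r)$ are random finite lists of steps. The sweep $\Sw_{-1}(r)$ is empty. For $0\le j\le n$, put $\sigma=r/T_{j-1}^3$.
\begin{enumerate}
\item A \emph{round} is formed by drawing $\Sw_{j-1}(\sigma)$ and tossing a fair coin. On heads, keep the whole list. On tails, keep a uniformly chosen initial segment, which may be empty or complete. Then append one \emph{closing step} $\ell=\sigma/B_{j-1}$.
\item $\Ph_j(r)$ is the concatenation of $N^{11}T_{j-1}^6$ independent rounds.
\item $\Sw_j(r)$ is the concatenation of independent phases $\Ph_j(r_i)$, where $r_i=r/N^i$ and $i=0,\dots,N-1$.
\end{enumerate}
\end{definition}

The idea is visible in a planar ravine. Decreasing normalized steps perform a bisection across the ravine, and at some moment the gradient acquires a component along it. The grid does not know this moment, but the random cut hits it with inverse polylogarithmic probability. The closing step then makes progress of first order in its length. A cut at a wrong moment causes a loss of only second order.

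\begin{lemma}\label{lem:grid}
Every realization of $\Sw_j(r)$ has fewer than $T_j$ steps. The squares of the steps in its phases $i,i+1,\dots$ sum to at most $(r_i/B_j)^2$.
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=-1$ being trivial. A round has at most $T_{j-1}$ steps, so a sweep has at most $N^{12}T_{j-1}^7<T_j$. The squares in one round sum to at most $2\ell^2$. Those in $\Ph_j(r_i)$ therefore sum to at most $2N^{11}r_i^2/B_{j-1}^2=(2/N)(r_i/B_j)^2$. Summing a geometric series completes the proof.
\end{proof}

\subsection{Stability analysis}

The letters $c,C$ denote positive constants that depend only on $n,L,\beta,\gamma,\kappa$ and may change from line to line. We assume $N\ge N_0$, where $N_0$ is sufficiently large in terms of the same quantities. Put $d_k=g_k/\|z_k\|$, with $d_k=0$ if $z_k=0$.

A \emph{run} is a finite sequence of consecutive states of \eqref{eq:scheme}, together with the steps between them. For a run, let $D$ be the diameter of its points $\theta_k$, and let
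\[
\tau=\sum\eta_k,\quad\Sigma=\sum\eta_k(\eta_k+\|z_k\|),\quad\Delta=\sqrt{D^2+\Sigma}.
\]
We call $\Delta$ the \emph{size} of the run. Subruns are \emph{non-overlapping} if they share no step. The first two lemmas hold for arbitrary steps.

\begin{lemma}\label{lem:basic}
There is a positive definite quadratic form $Q$ such that $E_k=f(\theta_k)+Q(z_k)$ satisfies
\begin{equation}\label{eq:energy}
E_{k+1}\le E_k-c\,\eta_k\|z_k\|+C\eta_k^2 .
\end{equation}
Every run, indexed from $0$, also has the following properties.
\begin{enumerate}
\item For all $k,l$, we have $\bigl|\|z_k\|^2-\|z_l\|^2\bigr|\le C\Sigma$. If $\tau>0$, then
\begin{equation}\label{eq:z}
\max_k\|z_k\|\le\Sigma/\tau+C\sqrt\Sigma .
\end{equation}
\item For every subspace $W\subset\R^n$ and every $k$,
\begin{multline}\label{eq:slab}
\dist(\theta_k-\theta_0,W)\\
\le C\Bigl(\|z_0\|+\max_l\eta_l+\sum_l\eta_l\dist(d_l,W)\Bigr).
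\end{multline}
\item If $\rho\tau\le1$ and $f(u)\le f(\theta_k)$ for all $k$, then
\begin{equation}\label{eq:trap}
\begin{aligned}
&\Delta^2+\max_k\bigl(\|\theta_k-u\|^2+\|z_k\|^2\bigr)\\
&\quad+\sum\eta_k\bigl(\|z_k\|+|\langle d_k,\theta_k-u\rangle|\bigr)\\
&\le C\Bigl(\|\theta_0-u\|^2+\|z_0\|^2+\sum\eta_k^2\Bigr).
\end{aligned}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one step with $z\ne0$, since the one-step estimates are trivial when $z=0$. Mark the next state by a superscript $+$, and put $h=\eta/\|z\|$. We have $\|\theta^+-\theta\|+\|z^+-z\|\le C\eta$, and hence
\[
\bigl|\|z^+\|^2-\|z\|^2\bigr|\le C\eta(\eta+\|z\|).
\]
Together with $\min_k\|z_k\|\le\Sigma/\tau$, this proves 1).

For \eqref{eq:energy}, we start from the function $V=f(\theta)+\frac{\beta}{2\gamma\kappa}\|v\|^2$ used in \cite{zhou}. By $L$-smoothness,
\[
V^+\le V-h\bigl((1-\beta)\|g\|^2+\tfrac{\beta(1-\gamma)}\gamma\|v\|^2\bigr)+C\eta^2 .
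\]
The increment of $\|g+v\|^2$ is at most
\[
2\langle g+v,v^+-v\rangle+2L\|g+v\|\,\|\theta^+-\theta\|+C\eta^2 .
\]
This expression is always at most $Ch\|z\|^2+C\eta^2$. If $\beta=1$, then $\|\theta^+-\theta\|=h\|v\|$, and Young's inequality improves the bound to $h(-\kappa\gamma\|g\|^2+C\|v\|^2)+C\eta^2$. Thus, whether $\beta<1$ or $\beta=1$, the function $E=V+\lambda\|g+v\|^2$ satisfies \eqref{eq:energy} for a small $\lambda\in(0,1]$.

Next we make a standard change of variables for momentum methods. Put $\omega=\frac\beta{\kappa(1-\gamma)}$ and $b=1-\beta+\frac{\beta\gamma}{1-\gamma}>0$. Then
\begin{equation}\label{eq:y}
y=\theta+\omega v\quad\text{satisfies}\quad y^+=y-b\eta d .
\end{equation}
Let $P$ be the orthogonal projection onto $W^\perp$. For $\beta>0$, we have $Pv^+=(1-\kappa(1-\gamma)h)Pv-\kappa\gamma\eta Pd$ and $h\|Pv\|\le\eta$. Therefore
\[
\|Pv^+\|\le\max\{\|Pv\|,\kappa\eta\}+\kappa\eta\|Pd\| .
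\]
Iterating this inequality and using $P\theta=Py-\omega Pv$ with \eqref{eq:y} proves 2).

Finally, let $f(u)\le f(\theta)$. By \eqref{eq:qc}, $\langle d,\theta-u\rangle\ge-\rho\|\theta-u\|^2$, so that
\[
\langle d,\theta-u\rangle\ge|\langle d,\theta-u\rangle|-2\rho\|\theta-u\|^2 .
\]
Expanding $\|y^+-u\|^2$ by means of \eqref{eq:y} gives
\begin{equation}\label{eq:fejer}
\begin{aligned}
\|y^+-u\|^2\le{}&\|y-u\|^2-2b\eta|\langle d,\theta-u\rangle|\\
&+C\eta(\eta+\|z\|)+C\rho\eta\|\theta-u\|^2 .
\end{aligned}
\end{equation}
Let $U=\|y-u\|^2+H(E-f(u))$, where $H$ is a large constant. Since
\[
0\le f(\theta)-f(u)\le\|g\|\|\theta-u\|+\tfrac L2\|\theta-u\|^2,
\]
the quantity $U$ lies between two constant multiples of $\|\theta-u\|^2+\|z\|^2$. By \eqref{eq:energy} and \eqref{eq:fejer},
\[
U^+\le(1+C\rho\eta)U-c\eta\bigl(\|z\|+|\langle d,\theta-u\rangle|\bigr)+C\eta^2 .
\]
As $\rho\tau\le1$, iteration gives $\max_kU_k\le C(U_0+\sum\eta_k^2)$. Summing the last display then bounds the sum on the left of \eqref{eq:trap}. These two bounds also control $D^2$ and $\Sigma$, which proves 3).
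\end{proof}

The iterates need not descend, and they are not self-contracted. Nevertheless, Theorem~\ref{thm:sc} limits how often they can move by a given amount.

\begin{lemma}\label{lem:count}
There is $\zeta\in(0,1)$, depending only on $n,L,\beta,\gamma,\kappa$, with the following property. For every $s>0$, a run of size $\Delta$ with $\rho\tau\le\zeta$ contains at most $C\Delta^2/s^2$ non-overlapping subruns of size at least $s$.
\end{lemma}

\begin{proof}
Let $\nu(s)$ be the largest number of non-overlapping subruns of diameter at least $s$. The number to be estimated is at most $\nu(s/2)+2\Sigma/s^2$, so it suffices to prove $s^2\nu(s)\le C\Delta^2$.

Put $m=8\Gamma^2$. There is $\delta>0$ such that no sequence $x_1,\dots,x_{2m}\in\R^n$ of diameter at most $4\Gamma$ satisfies both
\begin{equation}\label{eq:almost}
\begin{aligned}
\|x_{2i}-x_{2i-1}\|&\ge1&&(1\le i\le m),\\
\|x_j-x_k\|&\le\|x_i-x_k\|+\delta&&(i\le j\le k).
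\end{aligned}
\end{equation}
Otherwise, translation and compactness would produce such a sequence with $\delta=0$. Its length would be at least $8\Gamma^2$, contradicting Theorem~\ref{thm:sc}.

Call a subrun \emph{quiet} if its diameter is less than $4\Gamma s$ and its value of $\Sigma$ is less than $\zeta s^2$. We claim that, for small $\zeta$, a quiet subrun contains fewer than $m$ non-overlapping subruns of diameter at least $s$.

If it contains one, then its steps sum to at least $cs$. By \eqref{eq:z}, $\|z\|\le C\sqrt\zeta\,s$ throughout, and so $\|y-\theta\|\le C\sqrt\zeta\,s$. Take indices $i\le j\le k$ in the quiet subrun, and let $u=\theta_l$ minimize $f$ among $\theta_i,\dots,\theta_k$. Inequality \eqref{eq:fejer} applies to every step between $i$ and $k$. Summing it from $i$ to $j$, and from $l$ to $k$, gives
\begin{align*}
\|y_j-u\|^2&\le\|y_i-u\|^2+C\zeta s^2,\\
\|y_k-u\|^2&\le\|y_l-\theta_l\|^2+C\zeta s^2\le C\zeta s^2 .
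\end{align*}
Hence $\|\theta_j-\theta_k\|\le\|\theta_i-\theta_k\|+C\sqrt\zeta\,s$. Fix $\zeta$ so that $C\sqrt\zeta\le\delta$. If there were $m$ subruns as in the claim, we could pick two points at distance at least $s$ in each and divide by $s$, obtaining \eqref{eq:almost}. This proves the claim.

Now split the indices of the run, from left to right, into maximal quiet blocks, noting that a single state is quiet. Each block but the last ceases to be quiet when extended by one step, and these extensions are non-overlapping. There are therefore at most $\nu(4\Gamma s)+\Sigma/(\zeta s^2)+1$ blocks. A subrun either lies in one block or contains a step joining two blocks. It follows that
\[
\nu(s)\le m\bigl(\nu(4\Gamma s)+\Sigma/(\zeta s^2)+1\bigr).
\]
Since $\nu(s)=0$ for $s>D$, the number $Y=\sup_ss^2\nu(s)$ is finite. As $m/(4\Gamma)^2=1/2$, we obtain $Y\le Y/2+m(\Sigma/\zeta+D^2)$. Thus $Y\le C\Delta^2$.
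\end{proof}

We come to the central lemma. It states that a sweep of depth $j$ cannot stay confined while all its gradient directions remain close to a $j$-dimensional subspace, unless it finds a nearly stationary state.

Given $j$, a subspace $W$, a point $u$ and $r>0$, call a state \emph{terminal} if at least one of the following holds:
\begin{enumerate}
\item[(a)] $\|z\|\le N^{-N}r$;
\item[(b)] $\dist(d,W)\ge1/T_j$;
\item[(c)] $f(\theta)<f(u)$ or $\dist(\theta-u,W)>r/N^3$;
\item[(d)] $\|\theta-u\|\le r/N^2$ and $\|z\|\le r/N^5$.
\end{enumerate}

\begin{lemma}\label{lem:key}
Let $0\le j\le n$, let $W\subset\R^n$ be a subspace of dimension $j$, and let $r>0$ satisfy $\rho rT_n\le1$.
\begin{itemize}
\item[$(\mathrm P_j)$] Suppose $\|\theta_0-u\|+\|z_0\|\le r$. With probability at least $1-e^{-N}$, the run with steps $\Ph_j(r)$ contains a terminal state.
\item[$(\mathrm S_j)$] Let the initial state be arbitrary. With probability at least $1-Ne^{-N}$, the run with steps $\Sw_j(r)$ has size at least $r/N^5$ or contains a state satisfying \textup{(a)} or \textup{(b)}.
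\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grid}, all runs below satisfy $\rho\tau\le\rho T_nr/N^6\le\zeta$. We prove $(\mathrm P_j)$, assuming $(\mathrm S_{j-1})$ when $j\ge1$. We then deduce $(\mathrm S_j)$ from $(\mathrm P_j)$.

\textbf{Part I: proof of $(\mathrm P_j)$.} Write $T=T_{j-1}$ and $K=N^{11}T^6$, and recall that $\sigma=r/T^3$ and $\ell=\sigma/B_{j-1}\ge r/T^4$. Say that a round \emph{escapes} if its run before the closing step has size at least $\sigma/N^5$. Say that it is \emph{productive} if the state from which the closing step is taken is terminal or satisfies
\begin{equation}\label{eq:prod}
\|z\|+|\langle d,\theta-u\rangle|\ge r/(N^3T).
\end{equation}
Give a round the score $X=1$ if it starts at a terminal state, and otherwise the score
\[
X=\mathbf 1\{\text{escapes}\}+T\cdot\mathbf 1\{\text{productive}\}.
\]
We claim that
\begin{equation}\label{eq:score}
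\mathbb E[X\mid\text{earlier rounds}]\ge1/4 .
\end{equation}
It suffices to consider a round whose starting state, marked by a bar, is not terminal.

\emph{Case 1: $\|\bar\theta-u\|\le r/N^2$.} Since (d) fails, $\|\bar z\|>r/N^5$. If the round does not escape, Lemma~\ref{lem:basic}, 1) shows that, just before the closing step,
\[
\|z\|^2\ge(r^2-C\sigma^2)/N^{10}\ge r^2/(4N^{10}).
\]
Then \eqref{eq:prod} holds. Thus $X\ge1$ in every outcome. For $j=0$, the failure of (c) makes this the only case.

\emph{Case 2: $\|\bar\theta-u\|>r/N^2$.} Let $w$ be the projection of $\bar\theta-u$ onto $W$. Since (c) fails, $\|w\|\ge r/(2N^2)$. Hence $W'=W\cap w^\perp$ has dimension $j-1$.

Consider the run that the uncut list $\Sw_{j-1}(\sigma)$ of this round would generate. By $(\mathrm S_{j-1})$ applied to $W'$, with probability at least $1/2$ the list is of one of two types.

In the first type, this run has size at least $\sigma/N^5$. The whole list is kept with probability at least $1/2$, and then the round escapes.

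In the second type, the run has size less than $\sigma/N^5$ and contains a state with $\|z\|\le N^{-N}\sigma$ or $\dist(d,W')\ge1/T$. We show that this state is terminal or satisfies \eqref{eq:prod}. If it is not terminal, then $\dist(d,W')\ge1/T$ and $\dist(d,W)<T^{-8}$. The identity
\[
\dist(d,W')^2=\dist(d,W)^2+\langle d,w\rangle^2/\|w\|^2
\]
gives $|\langle d,w\rangle|\ge r/(4N^2T)$. The vector $\bar\theta-u-w$ lies in $W^\perp$ and has norm at most $r$, and $\|\theta-\bar\theta\|\le\sigma$. Therefore
\[
|\langle d,\theta-u\rangle|\ge\frac r{4N^2T}-\frac r{T^8}-\frac r{T^3}\ge\frac r{N^3T},
\]
as required. The list is cut at this state with probability at least $1/(2T)$, and then the round is productive.

Given a list of either type, the expected score is thus at least $1/2$. This proves \eqref{eq:score}.

The scores $X_1,\dots,X_K$ lie in $[0,2T]$. By \eqref{eq:score} and the Azuma--Hoeffding inequality,
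\begin{equation}\label{eq:azuma}
\mathbb P\Bigl(\sum X_m\le K/8\Bigr)\le e^{-K/(128T^2)}\le e^{-N}.
\end{equation}

Suppose now that the phase contains no terminal state. Then $f(u)\le f(\theta_k)$ throughout, so the left side of \eqref{eq:trap} is at most $Cr^2$. By Lemma~\ref{lem:count}, at most $Cr^2N^{10}/\sigma^2=CN^{10}T^6$ rounds escape. Each productive round contributes at least $\ell r/(N^3T)\ge r^2/(N^3T^5)$ to the sum on the left of \eqref{eq:trap}, so at most $CN^3T^5$ rounds are productive. Hence
\[
\sum X_m\le CN^{10}T^6\le K/8 ,
\]
and \eqref{eq:azuma} proves $(\mathrm P_j)$.

\textbf{Part II: proof of $(\mathrm S_j)$.} We define indices $k_i$ and points $u_i$ recursively, for as long as they exist. Set $k_0=0$. Given $k_i$, let $u_i$ minimize $f$ over the compact set
\[
\Omega_i=\Bigl\{\theta_{k_i}+x:\ \|x\|\le\frac{r_i}4,\ \dist(x,W)\le\frac{r_i}{2N^3}\Bigr\},
\]
with ties broken by a fixed rule. Let $k_{i+1}$ be the first index in phase $i$ at which (d) holds for $u_i$ and $r_i$.

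The point $u_i$ is determined when phase $i$ begins. Let $F_i$ be the event that $u_i$ exists, that $\|\theta-u_i\|+\|z\|\le r_i$ at the start of phase $i$, and that this phase contains no state that is terminal for $(W,u_i,r_i)$. Conditioning on the earlier phases and applying $(\mathrm P_j)$ gives $\mathbb P(F_i)\le e^{-N}$.

Consider an outcome outside $\bigcup_iF_i$. Suppose, for a contradiction, that the sweep has size less than $r/N^5$ and that none of its states satisfies (a) or (b). We prove by induction on $i\le N$ that $k_i$ exists, that $\|z_{k_i}\|\le r_i/N^4$, and that
\begin{equation}\label{eq:inv}
\theta_k\in\Omega_i,\quad\|z_k\|\le r_i/2\qquad\text{for all }k\ge k_i .
\end{equation}

We first dispose of the second condition in the definition of $\Omega_i$. By Lemma~\ref{lem:grid}, the squares of the steps after $k_i$ sum to at most $(r_i/N^5)^2$. There are fewer than $T_j$ such steps, and each has $\dist(d,W)<1/T_j$. So, once $\|z_{k_i}\|\le r_i/N^4$ is known, \eqref{eq:slab} gives
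\[
\dist(\theta_k-\theta_{k_i},W)\le Cr_i/N^4\le r_i/(2N^3),\quad k\ge k_i .
\]

Let $i=0$. The closing steps of the first phase sum to $K\ell\ge r$. Hence \eqref{eq:z} gives $\|z_k\|\le Cr/N^5\le r/N^4$ throughout the sweep. Its diameter is less than $r/N^5$, so \eqref{eq:inv} holds.

Assume the statement for some $i<N$. By \eqref{eq:inv}, $\|\theta-u_i\|+\|z\|\le r_i$ at the start of phase $i$. Since $F_i$ does not occur, this phase contains a terminal state. Conditions (a) and (b) are excluded by assumption, as $r_i\le r$. Condition (c) is excluded because $\theta_k\in\Omega_i$. Hence (d) holds, so $k_{i+1}$ exists and
\[
\|\theta_{k_{i+1}}-u_i\|\le r_{i+1}/N,\qquad\|z_{k_{i+1}}\|\le r_{i+1}/N^4 .
\]
All later points belong to $\Omega_i$, so \eqref{eq:trap} applies from $k_{i+1}$ onward with $u=u_i$. It gives $\|\theta_k-u_i\|+\|z_k\|\le Cr_{i+1}/N$ for all $k\ge k_{i+1}$. This proves \eqref{eq:inv} for $i+1$.

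For $i=N$ we obtain $\|z_{k_N}\|\le N^{-N}r$, which is (a). This contradiction proves $(\mathrm S_j)$.
\end{proof}

When $W=\R^n$, condition (b) is impossible. This gives the main theorem.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass} with $\rho=0$. Consider \eqref{eq:scheme} with $\alpha=-1$, $\beta\in[0,1]$, $\gamma\in(0,1)$ and $\kappa>0$.
\begin{enumerate}
\item Let $R>0$, $\|\theta_0-\theta^\star\|+\|v_0\|\le R$ and $N\ge N_0$. The grid $\Sw_n(N^6R)$ has fewer than $N^{e_n}$ steps. On it, all states stay within distance $CR$ of $(\theta^\star,0)$, and
\[
\mathbb P\Bigl(\min_k\|z_k\|\le e^{-N}R\Bigr)\ge1-Ne^{-N}.
\]
\item Concatenate independent sweeps $\Sw_n(N^6)$ with parameters $N=4,5,\dots$. The law of this grid depends only on $n$. For every initial state, almost surely,
\[
\min_{i\le k}\|z_i\|\le\exp(-k^{c_n})\quad\text{for all large }k .
\]
\end{enumerate}
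\end{theorem}

\begin{proof}
1) The squares of the steps sum to at most $R^2$, and $\|z_0\|\le CR$. By \eqref{eq:trap} with $u=\theta^\star$, the states stay within $CR$ of $(\theta^\star,0)$, and the run has size at most $CR<NR$. Apply $(\mathrm S_n)$ with $W=\R^n$ and $r=N^6R$. Only alternative (a) remains, and it gives $\min_k\|z_k\|\le N^{6-N}R\le e^{-N}R$.

2) Up to the end of the sweep with parameter $N$, the squares of all steps sum to at most $N$. By \eqref{eq:trap}, the squared size of this sweep is at most $C(\|\theta_0-\theta^\star\|^2+\|z_0\|^2+N)$, which is less than $N^2$ for large $N$. By $(\mathrm S_n)$ and the Borel--Cantelli lemma, almost surely every sweep with $N$ large contains a state with $\|z\|\le N^{6-N}\le e^{-N-1}$. This sweep ends within the first $N^{e_n+1}$ steps. It remains to take $N=\lfloor k^{c_n}\rfloor$.
\end{proof}

Thus accuracy $\varepsilon<R$ costs at most $(N_0+\lceil\log(R/\varepsilon)\rceil)^{e_n}$ steps, with one gradient evaluation each. If $f$ is convex, the same iterate has $f(\theta_k)-f^\star\le CR\varepsilon$.

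Under gradient dominance, we can allow any $\rho$, control all iterates, and keep the total time $\sum\eta_k$ finite. For an integer $M\ge4$, let $\mathsf G_M$ be the following grid. It begins with $M^{3M}$ steps equal to $M^{-2M}$. It continues with independent phases $\Ph_n(e^{-N})$, with parameters $N=M,M+1,\dots$.

\begin{theorem}\label{thm:finite}
Let $f$ satisfy Assumption~\ref{ass} with any $\rho\ge0$. Suppose that $f$ has bounded sublevel sets, that $\theta^\star$ is its only stationary point, and that it is gradient dominated of some order $p>1$ near $\theta^\star$. Let $\alpha,\beta,\gamma,\kappa$ be as in Theorem~\ref{thm:main}, and let $R>0$.

For every sufficiently large $M$, the grid $\mathsf G_M$ satisfies $\sum_k\eta_k<\infty$, and there is a constant $C_M$, depending also on $f$ and the parameters, with the following property. If $\|\theta_0-\theta^\star\|+\|v_0\|\le R$, then with probability at least $1-2e^{-M}$,
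\[
\|\theta_k-\theta^\star\|+\|v_k\|\le C_M\exp(-k^{c_n})\quad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
In this proof, $c',C',C''$ may depend also on $f$ and $R$, but not on $M$ or $N$. By Lemma~\ref{lem:grid},
\[
\textstyle\sum_k\eta_k\le M^M+\sum_{N\ge M}N^{e_n}e^{-N}<\infty ,
\]
and $\sum_k\eta_k^2\le M^{-M}+\sum_{N\ge M}e^{-2N}$. Let $\bar E$ bound $E_0$ over the admissible initial states. For large $M$, \eqref{eq:energy} keeps every $\theta_k$ in the compact set $\mathcal K=\{f\le\bar E+1\}$.

We use the classical length argument of \L ojasiewicz. Along a gradient curve $\dot x=-\nabla f(x)$ in a small sublevel set, gradient dominance gives $\frac{d}{dt}(f-f^\star)^{1/p}\le-c'\|\dot x\|$. The curve tends to $\theta^\star$, so integration yields
\begin{equation}\label{eq:growth}
\|\theta-\theta^\star\|^p\le C'(f(\theta)-f^\star)\le C''\|\nabla f(\theta)\|^{\frac p{p-1}}
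\end{equation}
near $\theta^\star$. By compactness, \eqref{eq:growth} holds on $\mathcal K$ with larger constants.

The initial equal steps have sum $M^M$, and their squares have sum $M^{-M}$. By \eqref{eq:energy}, one of the corresponding states has $\|z\|\le C'M^{-M}$. By \eqref{eq:growth}, $E-f^\star\le C'M^{-M}$ at that state, and by \eqref{eq:energy} a bound of the same form holds when the equal steps end. Using \eqref{eq:growth} again, we find at that moment
\[
\|\theta-\theta^\star\|+\|z\|\le C'\bigl(M^{-M/p}+M^{-M/2}\bigr)\le e^{-M}.
\]

Suppose that $\|\theta-\theta^\star\|+\|z\|\le r:=e^{-N}$ at the start of the phase with parameter $N$. For large $M$, we have $\rho rT_n=\rho e^{-N}N^{e_n}\le1$. Apply $(\mathrm P_n)$ with $W=\R^n$ and $u=\theta^\star$. Conditions (b) and (c) are impossible, so with probability at least $1-e^{-N}$ some state satisfies (a) or (d). In case (a), \eqref{eq:growth} gives $\|\theta-\theta^\star\|\le C'N^{-N/(p-1)}\le r/N^2$. In both cases, therefore, $\|\theta-\theta^\star\|+\|z\|\le2r/N^2$. By \eqref{eq:trap}, this quantity is at most $Cr/N^2\le e^{-N-1}$ at the end of the phase.

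By induction, every phase starts as supposed, with probability at least $1-\sum_{N\ge M}e^{-N}\ge1-2e^{-M}$. On this event, \eqref{eq:trap} gives $\|\theta_k-\theta^\star\|+\|v_k\|\le Ce^{-N}$ throughout the phase with parameter $N$. Its indices satisfy $k\le M^{3M}+N^{e_n+1}$, and hence $k^{c_n}\le M^{3Mc_n}+N$. The first $M^{3M}$ states are bounded by \eqref{eq:energy}. This completes the proof.
\end{proof}

Two features of Theorem~\ref{thm:finite} deserve mention.
\begin{itemize}
\item The Euler polygon reaches $(\theta^\star,0)$ at the finite time $\sum_k\eta_k$. The number of grid points needed for accuracy $\varepsilon$ is polylogarithmic in $1/\varepsilon$.
\item The order $p$ affects only the constants and the choice of $M$. Neither the scaling exponent nor the exponent $c_n$ of the rate depends on the flatness of $f$.
\end{itemize}

\subsection{Role of the damping and of the scaling exponent}
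\label{sec:lower}

For PI-type dynamics, no choice of steps can give a superpolynomial rate.

\begin{proposition}\label{prop:PI}
Let $\gamma=1$, $\beta\in(0,1]$ and $\kappa>0$. There is a convex $f:\R\to\R$ that satisfies the conditions on $f$ in Theorem~\ref{thm:finite} with $p=4$ and has the following property. For each initial state other than the equilibrium, there is $c'>0$ such that $\|z_k\|\ge c'(k+1)^{-3/2}$ for all $k$, for every $\alpha$ and every sequence of steps.
\end{proposition}

\begin{proof}
Put $A=(1-\beta)^2/(2\beta\kappa)$, and choose $\delta\in(0,1]$ with $8A\delta^2\le1$. Define $f$ by $f(0)=0$ and $f'(\theta)=\operatorname{sign}(\theta)\min\{|\theta|,\delta\}^3$. Then $f'^2\le\min\{8f^{3/2},4\delta^2f\}$. Let $V=f(\theta)+\frac\beta{2\kappa}v^2$ and $h=\eta\|z\|^\alpha$. By convexity,
\[
V^+\ge V-(1-\beta)hg^2+\tfrac{\beta\kappa}2h^2g^2\ge V-Ag^2\ge(1-x)V,
\]
where $x=\min\{1/2,8A\sqrt V\}$. Since $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$, we obtain $V_k^{-1/2}\le V_0^{-1/2}+8Ak$. Finally, $V\le C\|z\|^{4/3}$ whenever $\|z\|<\delta^3$, and the claim follows.
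\end{proof}

The exponent $\alpha=-1$ is also special, already in dimension one and without momentum.

\begin{proposition}\label{prop:alpha}
Let $n=1$, $\beta=0$, $-1<\alpha\le0$ and $\theta_0=1$. Consider a random list of at most $K$ steps, drawn independently of $f$. Suppose that, for every convex $f$ minimized at $0$ with a $1$-Lipschitz derivative, the event
\begin{equation}\label{eq:success}
\max_k|\theta_k|\le2,\qquad\min_k|f'(\theta_k)|\le\varepsilon
\end{equation}
has probability at least $3/4$. Then $K\ge\varepsilon^{-c'}$ for all small $\varepsilon$, where $c'>0$ depends only on $\alpha$.
\end{proposition}

\begin{proof}
Put $q=1/(1+\alpha)\ge1$. For $0<a\le1/4$, define $f_a$ by $f_a'(\theta)=\operatorname{sign}(\theta)(a\min\{|\theta|,2\})^q$. This function is admissible, and on $[-2,2]$ the scheme reads $\theta_{k+1}=(1-\eta_ka)\theta_k$.

We may assume $K\le\varepsilon^{-1/(2q)}$. Put $a_0=2\varepsilon^{1/q}$ and $J=[\log(2Ka_0),-\log4]$, so that $|J|\ge\frac1{2q}\log\frac1\varepsilon-\log16$. By Fubini's theorem and Markov's inequality, some realization of the list satisfies \eqref{eq:success} for $a=a_0$, and also for $a=e^t$ for all $t$ in a set $G\subset J$ of measure $m\ge|J|/2$. Fix this realization and put $t_k=-\log\eta_k$.

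For $a=a_0$, some iterate has $|\theta_k|\le1/2$. Hence the largest step is at least $1/(2Ka_0)$, and its $t_k$ is at most $\min J$. For $t\in G$, the bound on the last iterate gives
\begin{equation}\label{eq:logsum}
\textstyle\sum_k\log|1-e^{t-t_k}|\le\log2 .
\end{equation}
Define $w(t)=\exp(-|G\cap(-\infty,t]|/10)$, $m_k=|G\cap[t_k,\infty)|$ and
\[
I_k=\int_Gw(t)\log|1-e^{t-t_k}|\,dt .
\]
Since $w(t)\le w(t_k)\max\{1,e^{(t_k-t)/10}\}$, the negative part of the integrand has integral at most
\[
w(t_k)\int_0^2\max\{1,x^{-1/10}\}\log\frac1{|1-x|}\,\frac{dx}x\le3w(t_k).
\]
For the positive part, we use $\log(e^s-1)\ge s-1$ for $s\ge1$ and substitute $x=|G\cap[t_k,t]|\le t-t_k$. Its integral is at least
\[
w(t_k)\int_0^{m_k}\max\{x-1,0\}\,e^{-x/10}\,dx .
\]
The last integral tends to $100e^{-1/10}$ as $m_k\to\infty$, so it exceeds $20$ when $m_k\ge\bar m$, for an absolute constant $\bar m$.

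Thus $I_k\ge17w(t_k)$ if $m_k\ge\bar m$, and $I_k\ge-3e^{-(m-\bar m)/10}$ otherwise. For the largest step, $w(t_k)=1$ and $m_k=m$, which exceeds $\bar m$ for small $\varepsilon$. Integrating \eqref{eq:logsum} against $w$ over $G$ yields
\[
17-3Ke^{-(m-\bar m)/10}\le10\log2<7 .
\]
Hence $K\ge e^{(m-\bar m)/10}$, which proves the claim.
\end{proof}

In contrast, for $\alpha=-1$ and $\beta=0$ one has $\theta_{k+1}^2\le\theta_k^2+\eta_k^2$. So Theorem~\ref{thm:main} with $R=1$ achieves \eqref{eq:success} with $K=\operatorname{polylog}(1/\varepsilon)$.

\section{Illustration}
\label{sec:illustration}

Consider the chained Rosenbrock-type functions
\begin{equation}\label{eq:rosen}
f(\theta)=a_1|\theta_1-1|^{p_1}+\sum_{i=2}^na_i|\theta_i-\theta_{i-1}^2|^{p_i},
\end{equation}
where subscripts now denote coordinates, $a_i>0$ and $p_i\ge2$. The example simulated in \cite{zhou} has $n=2$ and $p_1=p_2=2$. Distinct exponents produce nested curved ravines whose ill-conditioning is unbounded near the minimizer.

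We can write $f=\psi\circ\Phi$, where $\psi(x)=\sum a_i|x_i|^{p_i}$ is convex and $\Phi$ is a triangular polynomial diffeomorphism. It follows that $f$ has bounded sublevel sets, that its only stationary point is $(1,\dots,1)$, and that it is gradient dominated of order $\max_ip_i$ near this point. By the computation in Section~\ref{sec:preliminaries}, \eqref{eq:qc} holds on each sublevel set with some $\rho$.

Assumption~\ref{ass} need not hold globally for \eqref{eq:rosen}, but a truncation removes this difficulty. Choose $\bar E$ as in the proof of Theorem~\ref{thm:finite}, with $\lambda=1$. Let $\chi$ be smooth and nondecreasing, equal to the identity up to $\bar E+2$ and constant beyond $\bar E+3$. Then $\chi\circ f$ satisfies Assumption~\ref{ass}. For large $M$, its iterates stay in $\mathcal K=\{f\le\bar E+1\}$, so they coincide with those of $f$. The proof of Theorem~\ref{thm:finite} uses the remaining hypotheses only on $\mathcal K$.

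Consequently, on $\mathsf G_M$ with $M$ large, the normalized Heavy-Ball scheme minimizes \eqref{eq:rosen} in finite time with probability at least $1-2e^{-M}$. It reaches distance $\varepsilon$ after $O(\log^{e_n+1}(1/\varepsilon))$ steps, whatever the exponents $p_i$.

\section{Conclusion}

Full normalization gives the damped gradient--momentum flow a benefit that survives explicit discretization. On a predetermined random grid, the Euler scheme has polylogarithmic complexity on all smooth quasiconvex objectives with a minimizer in fixed dimension. Under gradient dominance of any order, the same holds for the larger $\rho$-quasiconvex class, and the total time is finite. PI-type dynamics and partially normalized gradient descent obey polynomial lower bounds.

The exponent $e_n$ has not been optimized and is far too large for the grid to be practical as stated. We do not know whether it can be made polynomial in $n$, or whether a deterministic grid can replace the random one.

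\end{document}
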